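\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{On the Reconstruction Guarantee for Example-Based Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An example-based explanation justifies a prediction by showing the training point that influenced it most. Shokri, Strobel and Zick give an adaptive attack on such explanations for logistic regression. Their theorem says that the attack almost surely reveals $d$ training points when the leave-one-out weight vectors are $d$-wise linearly independent and are independent of the model's own weight vector. We give a short proof from a single observation: analytic functions with different zero sets almost surely have different absolute values. The zero set of an influence is a hyperplane, so each step of the attack is checked by comparing hyperplanes. The proof needs no model extraction and no case analysis of ties. Two hypotheses of the original statement have to be made precise, and we show by example that their looser readings make it false.
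\end{abstract}

\section{Introduction}\label{sec:intro}

A natural way to explain a prediction is to point to the training data responsible for it \citep{koh2017}. Every such explanation discloses a training record. One might hope that the damage is limited, since a few influential records can account for most predictions.

\citet{shokri2021} show how an attacker gets around this obstacle. After seeing a record, the attacker asks only about inputs on which that record has no influence. The theorem of their paper (Appendix~D of the arXiv version) bounds from below the number of records obtained in this way. The idea of the attack is simple, but its analysis has to deal with a nonlinear ranking of the training points, with ties in that ranking, and with a stopping test. We ask: \textbf{can the whole analysis be reduced to looking at where influences vanish?}

\paragraph{Our Contributions}
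We show that it can (Section~\ref{sec:analysis}). The influence of each training point vanishes on a hyperplane. A \textbf{new point is revealed} because a random query misses these hyperplanes. There are \textbf{no ties} because they differ from one another. The attack \textbf{does not stop early} because a hyperplane differs from its translate in a transverse direction. The proof covers the original algorithm and the original bound, for every tie-breaking rule.

We also settle \textbf{how the hypotheses should be read} (Section~\ref{sec:assumptions}). Independence from the model's weight vector has to be joint: asking for it one vector at a time is not enough. The sampler has to avoid curved sets of lower dimension as well as flat ones, as every sampler with a density does. The original proof tacitly relies on more than the looser reading in both places, and we give a counterexample to each looser reading.

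\section{Background and Preliminaries}\label{sec:prelim}

Let $\X\subset\R^n$ be a finite training set with binary labels, and let $\sigma(t)=1/(1+e^{-t})$. A logistic regression model with parameters $\theta=(w,b)$ predicts $f_\theta(y)=\sigma(w^Ty-b)$. For a fixed but arbitrary training procedure $A$, write
\[
\theta=(w,b)=A(\X),\qquad \theta_x=(w_x,b_x)=A(\X\setminus\{x\}),\qquad W=(w_x)_{x\in\X}.
\]
For $1\le d\le|\X|$, a family of vectors indexed by $\X$ is \emph{$d$-wise linearly independent} if the vectors at any $d$ distinct indices are linearly independent.

\subsection{Example-Based Explanations}
Following \citet{shokri2021}, the \emph{influence} of $x\in\X$ on a query $y\in\R^n$ is
\[
I_y(x)=f_\theta(y)-f_{\theta_x}(y).
\]
A query $y$ returns the prediction $f_\theta(y)$, a point $x=\phi(y)\in\X$ maximizing $|I_y(x)|$, and the value $I_y(x)$. We say that $y$ \emph{reveals} $x$. Ties are broken arbitrarily. Section~\ref{sec:unsigned} treats the case in which only $|I_y(x)|$ is returned.

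The logits of $f_{\theta_x}$ and $f_\theta$ differ by the affine function
\begin{equation}\label{eq:gap}
g_x(y)\triangleq(w_x-w)^Ty-(b_x-b)=\sigma^{-1}\bigl(f_\theta(y)-I_y(x)\bigr)-\sigma^{-1}\bigl(f_\theta(y)\bigr).
\end{equation}
Thus $I_y(x)=0$ if and only if $g_x(y)=0$, and a query $y$ that reveals $x$ also tells the attacker $g_x(y)$.

\subsection{Random Queries}\label{sec:sampling}
The attacker draws queries from affine subspaces $R\subseteq\R^n$. We assume that, given the past, a draw from $R$ lies in any fixed smooth submanifold of lower dimension with probability $0$. Every distribution with a density on $R$ qualifies, for example a Gaussian or the uniform distribution on a ball.

We use one standard fact \citep{mityagin2020}: \emph{the zeros of a real analytic function $h\not\equiv0$ on $\R^k$ lie in countably many smooth hypersurfaces.} Indeed, some derivative of $h$ is nonzero at each zero. Taking one of least order shows that the zero lies in one of the sets $\{\partial^\alpha h=0,\ \nabla\partial^\alpha h\ne0\}$, which are hypersurfaces by the implicit function theorem.

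\section{Theoretical Analysis of the Reconstruction Attack}\label{sec:analysis}

The following observation lets us compare influences by looking only at their zero sets.

\begin{lemma}\label{lem:zeros}
Fix countably many real analytic functions on an affine subspace $R$, and draw $y$ from $R$. With probability $1$, any two of the functions that have different zero sets have different absolute values at $y$.
\end{lemma}
\begin{proof}
For each such pair $h_1,h_2$, the analytic function $h_1^2-h_2^2$ is not identically zero, so it is almost surely nonzero at $y$.
\end{proof}

Algorithm~\ref{alg:attack} is the attack of \citet{shokri2021}.\footnote{We repair three clerical slips in the original pseudocode: $\epsilon$ is initialized, a direction is removed once its probe succeeds, and the stopping test is applied to the collected points themselves.} Each round reveals a point, probes around the query for more inputs that reveal the same point, and then restricts the search to inputs on which this point has no influence.

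\begin{algorithm}[ht]
\caption{The reconstruction attack of \citet{shokri2021}}\label{alg:attack}
\begin{algorithmic}[1]
\State $R\gets\R^n$; choose any $\epsilon>0$
\Loop
  \State $B\gets$ a basis of the directions of $R$
  \State draw $y$ from $R$; record $x\gets\phi(y)$; set $P\gets\{y\}$
  \While{$B\ne\emptyset$}\label{line:probe}
    \State for each $v\in B$ with $\phi(y+\epsilon v)=x$, add $y+\epsilon v$ to $P$ and remove $v$ from $B$
    \State $\epsilon\gets\epsilon/2$
  \EndWhile
  \State \textbf{if} $|I_p(x)|$ is the same for all $p\in P$ \textbf{then} stop\label{line:test}
  \State $R\gets\{p\in R: I_p(x)=0\}$\label{line:cut}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
If the vectors $w_x-w$, $x\in\X$, are $d$-wise linearly independent, then Algorithm~\ref{alg:attack} reveals at least $d$ points of $\X$ with probability $1$.

In particular, this holds if $W$ is $d$-wise linearly independent and $w$ lies outside the span of $W$, or merely outside the span of every $d$ vectors of $W$.
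\end{theorem}

\begin{proof}
Suppose that $q<d$ rounds have been completed and have recorded distinct points $x_1,\dots,x_q$, so that $R=\{g_{x_1}=\dots=g_{x_q}=0\}$. Condition on these rounds, and let
\[
Z_z=\{p\in R:I_p(z)=0\}=\{p\in R:g_z(p)=0\}\qquad(z\in\X).
\]
By independence, any $j\le d$ of the equations $g_z=0$ define an affine subspace of dimension $n-j$. Hence $\dim R=n-q$, and $Z_z$ is all of $R$ if $z$ has been recorded and a hyperplane of $R$ otherwise.

\emph{The point $x$ is new.} Almost surely $y$ misses these hyperplanes. The points with nonzero influence on $y$ are then exactly the unrecorded ones, which exist as $q<|\X|$. So $x$ is one of them. If $q+1=d$ we are done. Otherwise $q+2\le d$, and we show that the round is almost surely completed. We apply Lemma~\ref{lem:zeros} to the functions $p\mapsto I_{p+tv}(z)$ with $z\in\X$, $v\in B$ and $t\in\{0,\epsilon,\epsilon/2,\dots\}$, whose zero sets are $Z_z-tv$.

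\emph{The probing ends.} Since $q+2\le d$, any two of the hyperplanes meet in codimension two, so $Z_z\ne Z_x$ for all $z\neq x$. By the lemma, $x$ is the unique maximizer at $y$. By continuity it remains so near $y$, and the loop in Line~\ref{line:probe} ends.

\emph{The attack continues.} Some basis vector $v$ is not parallel to $Z_x$, so $Z_x-tv\ne Z_x$ for $t\ne0$. By the lemma, the point $p\in P$ found in direction $v$ has $|I_p(x)|\ne|I_y(x)|$, and Line~\ref{line:test} does not stop the attack. Finally, $P$ is an affine basis of $R$ on which \eqref{eq:gap} gives the values of $g_x$. These determine $g_x$ on $R$, and hence the subspace in Line~\ref{line:cut}. This completes the induction.

For the second assertion, a relation $\sum c_x(w_x-w)=0$ on $d$ points gives $(\sum c_x)w=\sum c_xw_x$. This forces $\sum c_x=0$, and then every $c_x=0$.
\end{proof}

The second assertion, with $d$ as large as possible, is the theorem of \citet{shokri2021}. The first assertion also applies when $d=n$, where $w$ necessarily lies in the span of any $d$ independent vectors.

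\section{Analysis of the Assumptions}\label{sec:assumptions}

This section explains our reading of the original statement. The proof of Theorem~\ref{thm:main} does not depend on it.

\subsection{Independence from the model's weights}
The original hypothesis asks that the vectors of $W$ be linearly independent of $w$. If this only means that each pair $w,w_x$ is independent, the conclusion is false.

Let $n\ge3$ and $\X=\{2e_1,e_1,e_2,\dots,e_n\}$, with all labels equal to $1$. Let $A$ take one gradient step of size $2$ from zero on the log-likelihood, so that $A(S)=(\sum_{x\in S}x,\,-|S|)$. Then
\[
w=(3,1,\dots,1),\qquad w_x=w-x,\qquad g_x(y)=-x^Ty-1.
\]
No $x$ is parallel to $w$, so each pair $w,w_x$ is independent. A relation $\sum c_xw_x=0$ with $C=\sum c_x$ reads $\sum(C-c_x)x=0$. Thus $(C-c_x)_x=\lambda(2,-1,0,\dots,0)$ for some $\lambda$, and summing the entries gives $C=\lambda/n$. So a nontrivial relation involves all $n+1$ vectors, and $W$ is $n$-wise independent.

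At $(-1,\dots,-1)$ only $2e_1$ has nonzero influence. Draw the first query uniformly from a small ball around this point, and let $\epsilon$ be small. The first round sees only $2e_1$, and the next subspace is $R=\{y_1=-\frac12\}$. At $(-\frac12,-1,\dots,-1)\in R$ only $e_1$ has nonzero influence, so a second round drawn near this point sees only $e_1$. But $g_{e_1}$ has no zero on $R$, and there can be no third round. The attack reveals at most two points, although $d=n$.

The same obstruction, a pair of disjoint parallel hyperplanes, arises when $w_x=w_z\ne w$ and $b_x\ne b_z$. This is why $W$ is indexed by $\X$, so that a repeated vector counts as a dependence.

\subsection{The sampling procedure}
\citet{shokri2021} state their sampling assumption for subspaces of lower dimension. Their proof applies it to the set of ties, which can be curved. Avoiding only flat subspaces does not suffice for Algorithm~\ref{alg:attack}.

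Take $\X=\{e_1,e_2,e_3\}\subset\R^4$ and the training step above, started from $(e_4,0)$. Then $w=(1,1,1,1)$ and the three vectors $w_{e_i}=w-e_i$ form a basis, so $d=3$. Use the logits $t_0,t_1,t_2,t_3$ of $f_\theta,f_{\theta_{e_1}},f_{\theta_{e_2}},f_{\theta_{e_3}}$ as affine coordinates, and probe along their axes with a small $\epsilon$. Put $s_i=\sigma(t_i)$, so that the influence of $e_i$ is $s_0-s_i$. Draw
\[
s_1\in[0.1,0.2],\qquad s_2\in[0.8,0.9],\qquad s_3\in[0.4,0.6]
\]
independently and uniformly, and set $s_0=(s_1+s_2)/2$. This defines $t_0$ as an analytic function of $(t_1,t_2,t_3)\in\R^3$. It is not affine, being bounded and nonconstant in $t_1$. By Section~\ref{sec:sampling}, every hyperplane has probability $0$.

At every draw, however, $e_1$ and $e_2$ tie with absolute influence at least $0.3$, while that of $e_3$ is at most $0.15$. A small increase in $t_0$ makes $e_1$ the unique maximizer, and a small increase in $t_2$ does the same for $e_2$. Whichever point was recorded, one direction is probed forever, and $e_3$ is never seen.

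The flat assumption does suffice if probing is replaced by resampling.

\begin{proposition}\label{prop:resample}
Replace each round of Algorithm~\ref{alg:attack} by the following: draw queries from $R$ until some $x$ has been revealed $\dim R+1$ times, record $x$, and execute Line~\ref{line:cut}. Theorem~\ref{thm:main} holds for this attack whenever, given the past, each draw almost surely avoids any fixed proper affine subspace of $R$.
\end{proposition}
\begin{proof}
By the pigeonhole principle, a round takes at most $|\X|\dim R+1$ draws. In each of the first $d$ rounds, all draws almost surely miss the hyperplanes $Z_z$, so $x$ is new as before. Almost surely no draw lies in the affine hull of $\dim R$ or fewer earlier draws of its round. The queries revealing $x$ therefore form an affine basis of $R$, and \eqref{eq:gap} determines the next subspace.
\end{proof}

\subsection{Unsigned influence values}\label{sec:unsigned}
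Signs are used only to compute the subspace in Line~\ref{line:cut}, and further queries can replace them. The predictions on $P$ determine $f_\theta$ on $R$. By \eqref{eq:gap}, the unsigned influences on $P$ then leave finitely many candidates for the analytic function $p\mapsto I_p(x)$ on $R$, at most one for each choice of signs. Draw independent copies of $y$ until $x$ is revealed again. This almost surely happens, since the first answer was almost surely one of positive probability. By Lemma~\ref{lem:zeros}, applied to each of these draws, every candidate with the wrong zero set almost surely predicts the wrong absolute influence. The attacker thus learns $Z_x$.

\section{Broader Impact}
The attack analyzed here is already public. Its guarantee assumes exact outputs and unrestricted real-valued queries, so it does not measure the risk to a particular deployed system. Our counterexamples are not defenses either: they show that one algorithm can stall, and do not show that the training data are safe.

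\section{Related Work and Conclusions}
\citet{koh2017} propose explaining predictions through influential training points, and \citet{oksuz2026} survey attacks that exploit explanations. The algorithm and theorem studied here are due to \citet{shokri2021}, whose proof is the only earlier one we know of. We keep their induction over shrinking subspaces and their use of continuity near a query. Solving linear equations in the logits goes back to the model extraction attack of \citet{tramer2016}. The fact about analytic zero sets is classical, and the argument recalled in Section~\ref{sec:sampling} is that of \citet{mityagin2020}. \citet{barzilai2025} also use analyticity to obtain an almost sure reconstruction guarantee, for kernel methods.

The original proof bounds the dimension of the set where all leave-one-out models agree, extracts the target model in order to recover the leave-one-out models, and splits into cases on the dimension of a set of ties. It does not discuss the stopping test. Working with the differences $w_x-w$ removes the first two steps. Lemma~\ref{lem:zeros} removes the third and settles the stopping test as well, so that what remains of the proof is a comparison of hyperplanes.

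\end{document}
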